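\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Ec}{\mathcal{E}}

\title{Epinets Trained with Weight Decay Recover Non-Gaussian Posteriors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An epinet is known to approach the Bayesian posterior when the model is linear-Gaussian and the training targets are randomly perturbed.
In practice, epinets are trained on classification data with unperturbed log loss.
We show that log loss and weight decay suffice.
We construct an epinet, linear in its parameters and fixed before any data are seen, that converges to the exact posterior under a Gaussian prior for every continuous log loss that is bounded below and grows at most polynomially.
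For softmax regression with $d$ weights and $N$ bounded inputs, it attains KL divergence $\epsilon$ on every dataset using $\exp(O(\ln^5(Nd/\epsilon)))$ parameters.
This bound holds over a wider class of losses, for which we show that polynomial size is impossible.
For linear regression with posterior precision at most $\kappa$, the smallest index dimension at which an unperturbed linear epinet attains relative error $\epsilon$ is $(1+o(1))\,d\ln\kappa\,\ln(1/\epsilon)/(2\pi^2)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Suppose that ten people label the same photograph, and all ten call it a `cat'.
A Bayesian classifier is now fairly sure that the logit for `cat' is positive, but the labels say little about how large it is.
The posterior over the logit is therefore skewed, and its shape determines the joint prediction for the next hundred labels.
A network whose output is Gaussian cannot get this prediction exactly right.

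The \textit{epinet} of \citet{enn} expresses uncertainty through a random input $z$, called the epistemic index.
Its convergence guarantee is Theorem~4 of that paper: in a linear-Gaussian model, an epinet that is linear in $z$ and is trained on Gaussian-perturbed targets converges in distribution to the posterior as the index dimension $D_Z$ grows.
That theorem gives no rate, and its epinet has Gaussian outputs.
The experiments in the same paper concern classification, and use log loss and weight decay without any perturbation.
This leaves open whether the loss that is actually used can lead to the posterior.

In this paper, \textbf{we show that an epinet trained with only log loss and weight decay can recover non-Gaussian posteriors}.
The idea is to split the prior network into many small pieces, and to scale each learnable feature by the standard deviation of the pieces that come after it.
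The weight decay penalty then bounds the KL divergence to the prior, and at the optimum this bound is nearly tight.
Theorem~\ref{thm:general} proves convergence for general likelihoods.

Our main result, Theorem~\ref{thm:main}, bounds the size of this epinet.
\textbf{For softmax regression, features of polylogarithmic degree suffice on every dataset with bounded inputs.}
The number of parameters is quasi-polynomial, and Theorem~\ref{thm:size} shows that it cannot be polynomial under the hypotheses of Theorem~\ref{thm:main}.

We also sharpen the original theorem in its own setting.
With perturbed targets, the error in the covariance decays like $D_Z^{-1/2}$.
Theorem~\ref{thm:linear} shows that removing the perturbation and rescaling the index makes the decay exponential, and it identifies the optimal exponent.

\section{Related work}
\label{sec:related}

Perturbing both the prior and the targets yields exact posterior samples in linear-Gaussian models \citep{papandreou,rpf}, and the guarantee of \citet{enn} rests on this fact.
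An ensemble that perturbs only the prior generally has the wrong covariance \citep{pearce}.
Extensions to infinitely wide networks still concern Gaussian posteriors \citep{he,zanger}.
Ensembles can reach more general posteriors if Langevin noise is added to training \citep{wild}.

The strongest quantitative form of the epinet guarantee that we know of is due to \citet{ensemblepp}.
They show that an index of dimension $O(d\ln N)$ keeps the covariance within relative error $1/2$, with high probability, when inputs are chosen adaptively.
Recent work on ensemble size bounds regret in linear bandits \citep{janz,hwang}.
Theorem~\ref{thm:linear} needs the same order $d\ln N$, has no failure probability, and pays only a factor $\ln(1/\epsilon)$ for accuracy $\epsilon$.

Our architecture adapts a known principle: relative entropy is the least energy of a drift that steers Brownian motion to a target \citep{follmer,boue,lehec}.
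\citet{tzen}, \citet{vargas} and \citet{zhang} turn this principle into neural samplers, and theirs is the work closest to Theorem~\ref{thm:general}.
These samplers simulate a nonlinear feedback drift and penalize its energy along the path.
The size bound of \citet{tzen} assumes that the density of the target relative to a Gaussian is bounded away from zero, which fails for softmax regression.
Polynomial maps from a reference distribution to the posterior go back to \citet{moselhy}, whose objective includes a Jacobian determinant.
The rates of \citet{zech} for such maps either degrade exponentially with dimension or assume that successive coordinates matter less and less.
Theorem~\ref{thm:main} needs neither a density lower bound nor such decay.

Several tools in our proofs have precedents.
Our regularity condition is an all-orders version of the generalized self-concordance of \citet{bach}.
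Our first-derivative bound is a discrete form of the contraction property in \citet{mikulincer}.
Majorizing a Hamilton--Jacobi flow by a scalar one is the method of \citet{brydges}.
Our contribution there is a majorant weighted by the local Hessian, which removes the dimension from the derivative bounds and leaves only a logarithm of the sample size.
For linear regression we use classical rational approximation \citep{hale,beckermann} and a Fourier argument in the manner of \citet{ingham}.

\section{Posteriors and joint predictions}
\label{sec:setting}

Let $\nu\in\Real^d$ be a weight vector with prior $\gamma=N(0,I)$.
Other centered Gaussian priors reduce to this one by a linear change of variables.
The model outputs $g_\nu(x)=\Phi(x)\nu\in\Real^C$ for a known feature matrix $\Phi(x)$, and $\ell(g,y)$ is the negative log-likelihood of label $y$ under output $g$.
A dataset $\{(x_i,y_i)\}_{i=1}^N$ determines a loss, a normalizing constant and a posterior:
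\[
L(\nu)=\sum_{i=1}^N \ell(g_\nu(x_i),y_i),\qquad
F=-\ln \int e^{-L}\,d\gamma,\qquad
dQ_*=e^{F-L}\,d\gamma .
\]
Our guarantees hold for each individual dataset, so they also apply to data that an agent has collected adaptively.

Each epinet below has the form $f_\theta(x,z)=\Phi(x)\nu_\theta(z)$.
We write $Q_\theta$ for the distribution of $\nu_\theta(z)$, and we bound $\KL(Q_\theta\|Q_*)$.
If this is at most $\epsilon$, then Pinsker's inequality puts every joint prediction within total variation $\sqrt{\epsilon/2}$ of the Bayesian one, however many inputs it involves.
For rewards in $[0,1]$, acting on the epinet's predictions then loses at most $\sqrt{2\epsilon}$ in expected reward.

\section{The multiscale epinet}
\label{sec:epinet}

\subsection{Architecture}

The architecture has three hyperparameters: a precision range $\kappa\ge e$, a number of blocks $K\ge1$ and a degree $p\ge1$.
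The index $z=(z_1,\dots,z_K)$ consists of independent $N(0,I_d)$ blocks, so $D_Z=dK$.
Let
\[
s_k=\frac{\kappa^{1-k/K}-1}{\kappa-1}\quad(0\le k\le K),\qquad h_k=s_{k-1}-s_k\quad(1\le k\le K).
\]
Block $k$ carries prior variance $h_k$, and $s_k$ is the variance carried by all later blocks.
Note that $s_0=1$ and $s_K=0$.

Let $\varphi_\alpha(z)$ be the orthonormal Hermite polynomial with multi-index $\alpha$ and total degree $|\alpha|$.
Let $k(\alpha)$ be the last block on which it depends, with $k(0)=0$.
The \textit{multiscale epinet} is
\begin{equation}
\label{eq:epinet}
\nu_\theta(z)=\underbrace{\zeta}_{\text{base net}}
+\underbrace{\sum_{1\le|\alpha|\le p,\ k(\alpha)<K}\sqrt{s_{k(\alpha)}}\,\varphi_\alpha(z)\,\eta_\alpha}_{\text{learnable}}
+\underbrace{\sum_{k=1}^K\sqrt{h_k}\,z_k}_{\text{prior net}},
\end{equation}
where $\theta=(\zeta,\eta)$ and $\zeta,\eta_\alpha\in\Real^d$.
It has at most $d(dK+1)^p$ parameters.
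As in the linear-Gaussian epinet, the prior network is linear in $z$ and the trainable part is linear in $\theta$.

\subsection{Training loss function}

We use the regularized log loss $\ell(f_\theta(x_i,z),y_i)+\lambda\|\theta\|^2$ with $\lambda=1/(2N)$.
Summing over examples and averaging over the index gives
\begin{equation}
\label{eq:J}
J(\theta)=\E\,L(\nu_\theta(z))+\tfrac12\|\theta\|^2 .
\end{equation}
Throughout, $\hat\theta$ denotes a minimizer of $J$.
When $L$ is convex, $J$ is strongly convex and $\hat\theta$ is unique.

\subsection{Why is weight decay enough?}

The objective \eqref{eq:J} has no term that explicitly rewards uncertainty.
However, the epinet can only become more certain by cancelling pieces of its prior network, and later pieces cost more to cancel.
The scales in \eqref{eq:epinet} make this cost an upper bound on relative entropy.
We will show that, for every $\theta$,
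\begin{equation}
\label{eq:certificate}
\KL(Q_\theta\|\gamma)\le\tfrac12\|\theta\|^2,
\qquad\text{and hence}\qquad
\KL(Q_\theta\|Q_*)\le J(\theta)-F .
\end{equation}
The next result, proved in Appendix~\ref{app:general}, says that training drives the last bound to zero.

\begin{theorem}
\label{thm:general}
Let $L$ be continuous, bounded below and of at most polynomial growth, and fix $\kappa\ge e$.
Let $p\to\infty$, and let $K\to\infty$ through powers of two, at any relative speed.
Then $\KL(Q_{\hat\theta}\|Q_*)\to0$.
\end{theorem}

The theorem needs no convexity, and it involves the model only through $L$.
It therefore also covers deep ReLU classifiers with Gaussian weight priors, if $\nu_\theta(z)$ supplies the weights as in a hypermodel \citep{hypermodels}.

\section{Classification}
\label{sec:classification}

To obtain a rate, we ask that the Hessian of the loss control its higher derivatives.
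Vectors and tensors carry the Euclidean norm, and linear maps carry the operator norm.
For $H\succeq0$ and $A\in(\Real^d)^{\otimes n}$, let $\|A\|_{H,i}$ be the norm of $A$ after applying $H^{1/2}$ to its $i$th factor.
For a vector, write $\|u\|_H=\|H^{1/2}u\|$.

We call a smooth loss $L$ \textit{$(\kappa,M)$-regular} if, at every point, $H=\nabla^2L$ satisfies $0\preceq H\preceq(\kappa-1)I$ and
\begin{equation}
\label{eq:regular}
\tfrac1{n!}\,\big|\langle\nabla^{n+1}L,\,u\otimes A\rangle\big|\le M^{n-1}\|u\|_H\|A\|_{H,1}
\qquad\text{for all } n\ge2,\ u\in\Real^d,\ A\in(\Real^d)^{\otimes n}.
\end{equation}
The squared loss satisfies \eqref{eq:regular} trivially.

\begin{theorem}
\label{thm:main}
Let $\kappa\ge e$, $M\ge1$, $K\ge\ln\kappa$ and $p\ge1$.
For every $(\kappa,M)$-regular loss, the trained multiscale epinet satisfies
\[
\KL(Q_{\hat\theta}\|Q_*)\le J(\hat\theta)-F\le
\frac{2d\ln^2\kappa}{K}+5\kappa d\,\exp\left(-\frac{\sqrt p}{25M\ln\kappa}\right).
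\]
\end{theorem}

\begin{corollary}
\label{cor:softmax}
Let $\ell(g,y)=-\ln\operatorname{softmax}(g)_y$, $R>0$ and $\epsilon\in(0,1]$. Set
\[
\kappa=e+NR^2,\qquad
K=\left\lceil\frac{4d\ln^2\kappa}{\epsilon}\right\rceil,\qquad
p=\left\lceil\Big(25(1+8R)\,\ln\kappa\,\ln\frac{10\kappa d}{\epsilon}\Big)^2\right\rceil .
\]
Then $\KL(Q_{\hat\theta}\|Q_*)\le\epsilon$ for every dataset of at most $N$ examples in which all rows of the matrices $\Phi(x_i)$ have norm at most $R$.
The number of parameters is $\exp(O((1+R)^2\ln^5(\kappa d/\epsilon)))$.
\end{corollary}

Both results are proved in Appendix~\ref{app:main}.
The corollary places no condition on the labels or on the ratio of $N$ to $d$.
It includes separable data and small samples, where the posterior need not be close to any Gaussian.
Exact optimization is not needed either: by \eqref{eq:certificate}, an error of $\epsilon'$ in the objective adds at most $\epsilon'$ to the bound.

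The size in Theorem~\ref{thm:main} is quasi-polynomial.
The next result, proved in Appendix~\ref{app:size}, shows that no other choice of features, prior network or index distribution makes it polynomial.

\begin{theorem}
\label{thm:size}
There is a universal constant $c>0$ with the following property.
Let $z$ have any distribution, and let $\nu_\theta(z)=\psi_0(z)+\sum_{j=1}^{D_\theta}\theta_j\psi_j(z)$ for fixed square-integrable maps $\psi_j$ into $\Real^d$.
Suppose that the minimizer of \eqref{eq:J} satisfies $\KL(Q_{\hat\theta}\|Q_*)\le\epsilon$ for every $(e,1)$-regular loss.
Then
\[
D_\theta\ge c^n\binom dn\qquad\text{for every integer } 1\le n\le\min\{d,\ c\ln(1/\epsilon)\}.
\]
\end{theorem}

In particular, accuracy $\epsilon=1/d$ requires $\exp(\Omega(\ln^2d))$ parameters.
For the same class and accuracy, Theorem~\ref{thm:main} uses $\exp(O(\ln^3d))$.

\section{Linear regression}
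\label{sec:linear}

Now let $g_\nu(x)=x^\top\nu$ and $\ell(g,y)=(g-y)^2/(2\sigma^2)$.
The posterior covariance is $\Sigma=(I+G)^{-1}$, where $G=\sum_ix_ix_i^\top/\sigma^2$.
Here features of degree one are enough.
A \textit{linear epinet} is
\[
\nu_\theta(z)=\zeta+\eta S^{1/2}z+P_0z,\qquad z\sim N(0,I_{D_Z}),
\]
with trainable $\zeta\in\Real^d$ and $\eta\in\Real^{d\times D_Z}$, a fixed matrix $P_0\in\Real^{d\times D_Z}$, and a fixed matrix $S\succeq0$.
The architecture analyzed by \citet{enn} is the case $S=I$.

After training on \eqref{eq:J}, a linear epinet is Gaussian, with the exact posterior mean and some covariance $\hat\Sigma$.
Let $D^*(d,\kappa,\epsilon)$ be the least $D_Z$ for which a single pair $(S,P_0)$ achieves
\[
(1-\epsilon)\Sigma\preceq\hat\Sigma\preceq(1+\epsilon)\Sigma
\qquad\text{on every dataset with }\Sigma^{-1}\preceq\kappa I .
\]
For $N$ inputs in the unit ball, any $\kappa\ge1+N/\sigma^2$ covers all datasets.

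\begin{theorem}
\label{thm:linear}
There is a universal constant $C_0$ such that, for all $d\ge1$, $\kappa>1$ and $\epsilon\in(0,1/4]$,
\[
\frac{d}{2\pi^2}\,\ln\kappa\,\ln\frac1\epsilon
\ \le\ D^*(d,\kappa,\epsilon)\ \le\
\frac{d}{2\pi^2}\,\ln(32\kappa)\left(\ln\frac1\epsilon+2\ln\ln\frac1\epsilon+C_0\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}.
\textbf{The ratio of the two bounds tends to one as $\kappa\to\infty$ and $\epsilon\to0$, uniformly in $d$.}

For comparison, consider the perturbed loss of \citet{enn} with $d=N=x_1=\sigma=1$.
There, $P_0$ and the context vector $c_1$ are independent uniform unit vectors.
The trained variance is $(1+\langle c_1,P_0\rangle)/2$, while the posterior variance is $1/2$.
The root-mean-square relative error is exactly $D_Z^{-1/2}$, so that scheme needs $D_Z\ge\epsilon^{-2}$ even for one example.

The lower bound in Theorem~\ref{thm:linear} is specific to the unperturbed loss with $S$ and $P_0$ fixed in advance.
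It does not apply to perturbed targets, or to methods that compute a square root of $\Sigma$ from the data.

\section{Conclusion}

With suitably scaled features, training an epinet by log loss and weight decay performs Bayesian inference.
This extends the guarantee for epinets from Gaussian regression with perturbed targets to general likelihoods with unperturbed ones.
For softmax regression the required size is quasi-polynomial, and for linear regression we have found the optimal index dimension to leading order.

Our results describe what the training objective can achieve.
The network in Corollary~\ref{cor:softmax} is too large to be practical, and we do not claim that it competes with Markov chain methods as a sampler.
The losses used to prove Theorem~\ref{thm:size} are not softmax losses.
We leave open whether polynomial size suffices for softmax regression alone, or for epinets whose features are learned.

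\appendix

\section{From weight decay to relative entropy}
\label{app:general}

This appendix proves \eqref{eq:certificate} and Theorem~\ref{thm:general}.
We assume throughout that $L$ is continuous, bounded below and of at most polynomial growth.
Then $J$ is continuous and coercive, so $\hat\theta$ exists.
Write $\delta=\kappa^{1/K}-1$.
The definition of $s_k$ gives $h_{k-1}=(1+\delta)h_k$ and $h_K=\delta/(\kappa-1)$.

A \textit{control} is a sequence $a=(a_1,\dots,a_K)$ in which $a_k\in\Real^d$ is a square-integrable function of $z_1,\dots,z_{k-1}$.
Its output, energy and cost are
\[
X^a=\sum_{k=1}^K\big(a_k+\sqrt{h_k}\,z_k\big),\qquad
\Ec(a)=\sum_{k=1}^K\frac{\E\|a_k\|^2}{2h_k},\qquad
\Jc(a)=\E L(X^a)+\Ec(a).
\]

\begin{lemma}
\label{lem:control}
The inequalities \eqref{eq:certificate} hold for all $\theta$.
Moreover, $J(\hat\theta)$ is the minimum of $\Jc(a)$ over controls whose entries are polynomials of degree at most $p$.
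\end{lemma}

\begin{proof}
Write $\theta_0=\zeta$, and $\theta_\alpha=\eta_\alpha$ for $\alpha\ne0$.
A control of degree at most $p$ has an expansion $a_k=\sum_{|\alpha|\le p,\,k(\alpha)<k}a_{k,\alpha}\varphi_\alpha$.
It satisfies $X^a=\nu_\theta$ exactly when
\[
\sum_{k>k(\alpha)}a_{k,\alpha}=\sqrt{s_{k(\alpha)}}\,\theta_\alpha\qquad\text{for all }\alpha .
\]
Every such control therefore determines a $\theta$.
Since $\sum_{k>k(\alpha)}h_k=s_{k(\alpha)}$, the Cauchy--Schwarz inequality gives $\Ec(a)\ge\frac12\|\theta\|^2$.
For any given $\theta$, equality is attained by $a_{k,\alpha}=h_k\theta_\alpha/\sqrt{s_{k(\alpha)}}$.
This proves the second claim.

For this last control, let $Y_k=a_k+\sqrt{h_k}\,z_k$.
The variables $Y_1,\dots,Y_{k-1}$ determine $z_1,\dots,z_{k-1}$ recursively, so conditioned on them $Y_k\sim N(a_k,h_kI)$.
By the chain rule, the divergence of $(Y_1,\dots,Y_K)$ from $\bigotimes_kN(0,h_kI)$ is $\Ec(a)=\frac12\|\theta\|^2$.
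Passing to the sum $\sum_kY_k$ cannot increase divergence, which gives the first inequality in \eqref{eq:certificate}.
The second follows from $\KL(Q\|Q_*)=\KL(Q\|\gamma)+\E_QL-F$.
\end{proof}

Next we minimize $\Jc$ over all controls by dynamic programming.
With $\xi\sim N(0,I_d)$, define
\[
\Hc_hV(w)=\E V(w+\sqrt h\,\xi),\qquad
\Mc_hV(w)=\min_{m\in\Real^d}\Big\{V(m)+\frac{\|m-w\|^2}{2h}\Big\}.
\]
Both operations preserve continuity, lower bounds and polynomial growth.
Let $V_K=L$, $W_k=\Hc_{h_k}V_k$ and $V_{k-1}=\Mc_{h_k}W_k$.
Let $T_k(w)$ be a Borel choice of minimizer in $\Mc_{h_k}W_k(w)$, such as the lexicographically first.
Set
\begin{equation}
\label{eq:forward}
X_0=0,\qquad X_k=T_k(X_{k-1})+\sqrt{h_k}\,z_k,\qquad a^*_k=T_k(X_{k-1})-X_{k-1}.
\end{equation}

\begin{lemma}
\label{lem:dp}
The control $a^*$ has finite moments of all orders and minimizes $\Jc$. With $c=1+\delta$,
\[
\Jc(a^*)\le-c\ln\E\exp\Big(-\tfrac1c\,(\Hc_{h_K}L)\big(\sqrt{1-h_K}\,\xi\big)\Big).
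\]
\end{lemma}

\begin{proof}
We have $\|T_k(w)-w\|^2\le2h_k(W_k(w)-\inf L)$, so each $a_k^*$ grows at most polynomially in $z$.
For any control, with partial sums $X^a_k$,
\[
\E[V_k(X^a_k)\mid z_1,\dots,z_{k-1}]+\frac{\|a_k\|^2}{2h_k}
=W_k(X^a_{k-1}+a_k)+\frac{\|a_k\|^2}{2h_k}\ge V_{k-1}(X^a_{k-1}),
\]
with equality for $a^*$.
Hence $\Jc(a)\ge V_0(0)=\Jc(a^*)$.

We now use Talagrand's inequality in its infimum-convolution form \citep[compare][]{bgl}.
\citet{talagrand} showed that $Y\sim N(w,hI)$ and $Y'\sim Q$ can be coupled so that $\E\|Y-Y'\|^2\le2h\,\KL(Q\|N(w,hI))$.
Take $h=h_{k-1}=ch_k$, and let $Q$ have density proportional to $e^{-W_k/c}$ relative to $N(w,hI)$.
Then
\[
W_{k-1}(w)\le\E\Big[W_k(Y')+\frac{\|Y-Y'\|^2}{2h_k}\Big]
\le\E_QW_k+c\,\KL(Q\|N(w,hI))=-c\ln\big(\Hc_{h}e^{-W_k/c}\big)(w).
\]
Iterating over $k=K,\dots,2$ gives $e^{-W_1/c}\ge\Hc_{1-h_K}e^{-W_K/c}$.
The claim follows because $V_0(0)\le W_1(0)$.
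\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $J_{K,p}$ be the minimum of $J$.
Polynomials are dense in $L^r$ of a Gaussian measure for every finite $r$.
We may therefore approximate each $a_k^*$ in $L^r$ by polynomials in $z_1,\dots,z_{k-1}$.
Taking $r\ge2$ above the growth order of $L$, Lemma~\ref{lem:control} gives $\lim_pJ_{K,p}=\Jc(a^*)$.
As $K\to\infty$ we have $c\to1$ and $h_K\to0$, so Lemma~\ref{lem:dp} and Fatou's lemma give $\limsup_K\lim_pJ_{K,p}\le F$.

Clearly $J_{K,p}$ is nonincreasing in $p$.
We also have $J_{2K,p}\le J_{K,p}$.
Indeed, doubling $K$ splits each increment $\sqrt{h_k}\,z_k$ into two independent increments.
Splitting $a_k$ in proportion to their variances preserves the output, the energy and the degree.
Since $J_{K,p}\ge F$, the joint limit is $F$, and \eqref{eq:certificate} completes the proof.
\end{proof}

\section{Regular losses}
\label{app:main}

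This appendix proves Theorem~\ref{thm:main} and Corollary~\ref{cor:softmax}.
We first bound the cost of $a^*$.
We then bound all derivatives of its output $X_K$, which lets us truncate at low degree.
Let $L$ be $(\kappa,M)$-regular with $\kappa\ge e$, and write $\beta=\kappa-1$.

A regular loss need not be bounded below, so we begin with a normalization.
Let $\nu_0$ minimize $L+\frac12\|\cdot\|^2$, so that $\nabla L(\nu_0)=-\nu_0$, and put
\[
\tilde L(w)=L(\nu_0+w)-L(\nu_0)+\nu_0^\top w .
\]
This loss is also $(\kappa,M)$-regular.
Replacing $L$ by $\tilde L$ and $\zeta$ by $\zeta-\nu_0$ translates both $Q_\theta$ and $Q_*$ by $-\nu_0$.
Because $\E\nu_\theta=\zeta$, it lowers both $J$ and $F$ by $L(\nu_0)+\frac12\|\nu_0\|^2$.
We may thus assume that
\begin{equation}
\label{eq:normalized}
0\le L(w)\le\tfrac\beta2\|w\|^2 .
\end{equation}

\subsection{The cost of finitely many blocks}

\begin{lemma}
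\label{lem:gap}
$\Jc(a^*)-F\le\delta d\ln\kappa$.
\end{lemma}

\begin{proof}
The Hessian bound gives $\Hc_{h_K}L\le L+\beta h_Kd/2=L+\delta d/2$.
Convexity and \eqref{eq:normalized} give $L(\sqrt{1-h_K}\,w)\le L(w)$, and also $e^{-L/c}\ge e^{-L}$.
So Lemma~\ref{lem:dp} yields $\Jc(a^*)\le\delta d/2+(1+\delta)F$.
Finally, \eqref{eq:normalized} implies $F\le\frac d2\ln\kappa$, and $\ln\kappa\ge1$.
\end{proof}

\subsection{Derivatives of the optimal output}

For a smooth map $U:\Real^m\to\Real^d$, write $U^{[n]}=D^nU/n!$.
We view this as a linear map from $(\Real^m)^{\otimes n}$ to $\Real^d$, with its operator norm.
The chain rule reads
\begin{equation}
\label{eq:chain}
(U\circ T)^{[n]}=\sum_{j=1}^n\ \sum_{\substack{n_1+\dots+n_j=n\\ n_l\ge1}}U^{[j]}\,\big(T^{[n_1]}\otimes\dots\otimes T^{[n_j]}\big)\operatorname{Sym},
\end{equation}
where $\operatorname{Sym}$ averages over permutations of the $n$ factors.

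Let $\phi(t)=\sum_{n\ge2}\phi_nt^n$ be a formal power series with nonnegative coefficients.
We say that a smooth convex function $V$ is \textit{dominated} by $\phi$ if, at every point and with $H=\nabla^2V$,
\begin{equation}
\label{eq:dominated}
|u^\top(\nabla V)^{[n]}A|\le\phi_n\|u\|_H\|A\|_{H,i}\qquad\text{for all }n\ge2,\ u,\ A .
\end{equation}
Derivatives are symmetric, so if this holds for one $i\le n$ then it holds for all.
Condition \eqref{eq:regular} says that $L$ is dominated by $Mt^2/(1-Mt)$.

\begin{lemma}
\label{lem:step}
Let $V$ be dominated by $\phi$, with $0\preceq\nabla^2V\preceq bI$, and let $hb=\delta$.
\begin{enumerate}
\item[(a)] $\Hc_hV$ has the same two properties.
\item[(b)] Let $\omega(t)=\sum_{n\ge1}\omega_nt^n$ be the formal solution of $\omega=t+\delta\,\phi\circ\omega$.
Then $\Mc_hV$ is dominated by $\phi\circ\omega$, and its Hessian lies between $0$ and $bI/(1+\delta)$.
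The minimizer $T(w)$ in $\Mc_hV(w)$ is smooth and satisfies $\|T^{[n]}\|\le\omega_n$ for all $n\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each derivative of $V$ of order at least two is bounded, so we may differentiate under the expectation.
For a random matrix $H\succeq0$, the Cauchy--Schwarz inequality gives $\E[\|u\|_H\|A\|_{H,i}]\le\|u\|_{\E H}\|A\|_{\E H,i}$.

(b) Let $U=\nabla V$ and $\tilde U=\nabla\Mc_hV$.
The map $T=(\mathrm{id}+hU)^{-1}$ is smooth, and $\tilde U=U\circ T=(\mathrm{id}-T)/h$.
Fix $w$, and let $H=\nabla^2V(T(w))$ and $\tilde H=\nabla^2\Mc_hV(w)$.
Then
\[
T^{[1]}=(I+hH)^{-1},\qquad \tilde H=H(I+hH)^{-1},\qquad T^{[1]}HT^{[1]}\preceq\tilde H .
\]
This gives the Hessian bound.
For $n\ge2$ we have $T^{[n]}=-h\tilde U^{[n]}$.
Moving the $j=1$ term of \eqref{eq:chain} to the left side gives
\begin{equation}
\label{eq:implicit}
\tilde U^{[n]}=T^{[1]}\sum_{j=2}^n\ \sum_{n_1+\dots+n_j=n}U^{[j]}\,\big(T^{[n_1]}\otimes\dots\otimes T^{[n_j]}\big)\operatorname{Sym}.
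\end{equation}
We prove by induction on $n$ that
\begin{equation}
\label{eq:induction}
\|T^{[n]}A\|\le\omega_n\|A\|
\qquad\text{and}\qquad
\|H^{1/2}T^{[n]}A\|\le\omega_n\|A\|_{\tilde H,i}\quad\text{for all }i\le n .
\end{equation}
Since $\omega_1=1$, the case $n=1$ follows from the formulas for $T^{[1]}$.

Let $n\ge2$.
Fix one term of \eqref{eq:implicit} and one permutation, and let $A'$ be the permuted tensor.
The $i$th factor of $A$ is an input to exactly one of the maps in this term, say the $l$th.
Apply \eqref{eq:dominated} to $U^{[j]}$, with the weight on its $l$th factor.
The contribution to $|u^\top\tilde U^{[n]}A|$ is at most
\[
\phi_j\,\|T^{[1]}u\|_H\,
\big\|\big(T^{[n_1]}\otimes\dots\otimes H^{1/2}T^{[n_l]}\otimes\dots\otimes T^{[n_j]}\big)A'\big\|
\le\phi_j\,\omega_{n_1}\cdots\omega_{n_j}\|u\|_{\tilde H}\|A\|_{\tilde H,i}.
\]
Here we used \eqref{eq:induction} at orders below $n$.
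When squared, those bounds are inequalities between positive semidefinite matrices, and tensor products preserve such inequalities.
Summing over terms and averaging over permutations gives
\[
|u^\top\tilde U^{[n]}A|\le(\phi\circ\omega)_n\|u\|_{\tilde H}\|A\|_{\tilde H,i},
\]
which is the required domination at order $n$.
Since $\tilde H\preceq bI$, it follows that $\|T^{[n]}A\|\le h\sqrt b\,(\phi\circ\omega)_n\|A\|_{\tilde H,i}$.
Both parts of \eqref{eq:induction} now follow from $H,\tilde H\preceq bI$ and $hb\,(\phi\circ\omega)_n=\omega_n$.
\end{proof}

\begin{lemma}
\label{lem:derivatives}
Let $\Gamma=M(4K\delta+2)$. As a function of $z$, the output $X_K$ satisfies $\|X_K^{[n]}\|\le\Gamma^{n-1}$ everywhere, for all $n\ge1$.
\end{lemma}

\begin{proof}
The numbers $b_k=\beta\kappa^{k/K-1}$ satisfy $b_K=\beta$, $h_kb_k=\delta$ and $b_{k-1}=b_k/(1+\delta)$.
We can therefore apply Lemma~\ref{lem:step}(a) to $V_k$ and Lemma~\ref{lem:step}(b) to $W_k$, for $k=K,\dots,1$.
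This shows that $V_k$ is dominated by $\phi^{(k)}$ and that $\|T_k^{[n]}\|\le\omega^{(k)}_n$, where
\[
\phi^{(K)}=\frac{Mt^2}{1-Mt},\qquad
\omega^{(k)}=t+\delta\,\phi^{(k)}\circ\omega^{(k)},\qquad
\phi^{(k-1)}=\phi^{(k)}\circ\omega^{(k)} .
\]

Since $X_{k-1}$ does not depend on $z_k$, and $\|T_k^{[1]}\|\le1$, equation \eqref{eq:forward} gives $\|X_k^{[1]}\|^2\le\|X_{k-1}^{[1]}\|^2+h_k$.
Hence $\|X_k^{[1]}\|\le1$.
Define $\chi^{(0)}=t$ and $\chi^{(k)}=\omega^{(k)}\circ\chi^{(k-1)}$, all of which have linear coefficient one.
The term $\sqrt{h_k}\,z_k$ does not affect higher derivatives, so \eqref{eq:chain} and induction on $k$ give $\|X_k^{[n]}\|\le\chi^{(k)}_n$ for all $n\ge1$.

The recursions telescope.
We have $\phi^{(k)}\circ\chi^{(k)}=\phi^{(k-1)}\circ\chi^{(k-1)}$, so this series does not depend on $k$.
Also $\chi^{(k)}=\chi^{(k-1)}+\delta\,\phi^{(k)}\circ\chi^{(k)}$.
Thus $\chi=\chi^{(K)}$ solves
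\[
\chi=t+K\delta\,\frac{M\chi^2}{1-M\chi}.
\]
Iterating the right side from zero produces series that increase to $\chi$ coefficient by coefficient.
At $t=1/\Gamma$, the right side maps the interval $[0,2/\Gamma]$ into itself.
Hence $\sum_n\chi_n\Gamma^{-n}\le2/\Gamma$.
Since $\chi_1=1$, we obtain $\chi_n\le\Gamma^{n-1}$.
\end{proof}

\subsection{Truncation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $X=X_K=\sum_\alpha x_\alpha\varphi_\alpha$.
Let $\Pi$ be the projection onto degree at most $p$, and let $\Delta^2=\E\|X-\Pi X\|^2$.
The map $D^nX$ has rank at most $d$, so Lemma~\ref{lem:derivatives} bounds its Hilbert--Schmidt norm.
Differentiating the Hermite expansion gives
\[
\sum_\alpha n!\binom{|\alpha|}{n}\|x_\alpha\|^2=\E\|D^nX\|_{\rm HS}^2\le d\,(n!)^2\,\Gamma^{2n-2}.
\]
The case $n=1$ shows that $\Delta^2\le\E\|X-\E X\|^2\le d$.
For $1\le n\le p$, the bounds $n!\le n^n$ and $\binom{p+1}{n}\ge(p/n)^n$ give $\Delta^2\le d\,(n^2\Gamma^2/p)^n$.
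With $n=\lfloor\sqrt p/(e\Gamma)\rfloor$, we conclude that $\Delta\le\sqrt d\,e^{-n}$, also when $n=0$.

The sequence $\Pi a^*$ is a control of degree at most $p$.
Its output is $\Pi X$, and its energy is at most $\Ec(a^*)$.
Since $\Pi X-X$ has mean zero and $\nabla L$ is $\beta$-Lipschitz,
\begin{align*}
\E L(\Pi X)-\E L(X)
&\le\E\big\langle\nabla L(X)-\nabla L(\E X),\ \Pi X-X\big\rangle+\tfrac\beta2\Delta^2\\
&\le\beta\sqrt d\,\Delta+\tfrac\beta2\Delta^2
\le\tfrac32\beta d\,e^{-n}\le5\kappa d\,e^{-\sqrt p/(e\Gamma)} .
\end{align*}
Lemmas~\ref{lem:control} and~\ref{lem:gap} now give
\[
\KL(Q_{\hat\theta}\|Q_*)\le J(\hat\theta)-F\le\delta d\ln\kappa+5\kappa d\,e^{-\sqrt p/(e\Gamma)} .
\]
Because $K\ge\ln\kappa\ge1$, we have $K\delta\le(e-1)\ln\kappa$ and $e\Gamma\le e(4e-2)M\ln\kappa\le25M\ln\kappa$.
\end{proof}

\subsection{Softmax regression}

\begin{proof}[Proof of Corollary~\ref{cor:softmax}]
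We show that $L$ is $(e+NR^2,\,1+8R)$-regular.
The stated choices of $K$ and $p$ then make each term in Theorem~\ref{thm:main} at most $\epsilon/2$, and the size follows from the count $d(dK+1)^p$.

By the Cauchy--Schwarz inequality, \eqref{eq:regular} is preserved under sums of convex functions.
So consider the loss $L_i$ of one example, at a fixed point $\nu$.
Draw a row of $\Phi(x_i)$ with probabilities $\operatorname{softmax}(\Phi(x_i)\nu)$, and let $Y$ be this row minus its mean.
Then $\|Y\|\le2R$ and $H=\nabla^2L_i=\E YY^\top\preceq R^2I$.
The higher derivatives are the cumulants of $Y$:
\[
\nabla^{n+1}L_i=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\ \E\big[Y_{B(0)}\otimes\dots\otimes Y_{B(n)}\big].
\]
Here $\mathcal P$ ranges over partitions of $\{0,\dots,n\}$, $B(j)$ is the part containing $j$, and distinct parts carry independent copies of $Y$.

Let $A[y]$ be the contraction of the first factor of $A$ with $y$, so that $\E\|A[Y]\|^2=\|A\|_{H,1}^2$.
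The pairing of each expectation above with $u\otimes A$ is at most
\[
(2R)^{n-1}\,\E\big[|u^\top Y_{B(0)}|\,\|A[Y_{B(1)}]\|\big]\le(2R)^{n-1}\|u\|_H\|A\|_{H,1}
\]
in absolute value.
The sum $\sum_{\mathcal P}(|\mathcal P|-1)!$ counts ordered partitions whose first part contains $0$.
Each of these arises by listing $1,\dots,n$ in some order after $0$ and cutting at some of the $n$ gaps, so there are at most $n!\,2^n$.
For $n\ge2$ we have $2^n(2R)^{n-1}\le(8R)^{n-1}$, which proves \eqref{eq:regular}.
\end{proof}

\section{A lower bound on size}
\label{app:size}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
We perturb a quadratic loss in many orthogonal ways, and show that the features must respond to each of them.
Let $L_0(\nu)=\frac12\|\nu\|^2$, whose posterior is $Q_0=N(0,I/2)$.
For each $S\subseteq\{1,\dots,d\}$ of size $n$, let
\[
G_S(\nu)=\prod_{i\in S}\sin\nu_i,\qquad L_S=L_0+tG_S,\qquad
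t=\frac{v^n}{16n^2},\qquad v=\frac{1-e^{-1}}2 .
\]
The tensor $\nabla^jG_S$ has Euclidean norm at most $n^{j/2}$.
So $\frac12I\preceq\nabla^2L_S\preceq\frac32I$.
Also $t\,n^{(j+1)/2}/j!\le t\sqrt n\,e^{\sqrt n}\le\frac12$ for all $j$, because $ve<1$.
Hence $L_0$ and all the $L_S$ are $(e,1)$-regular.

Under $Q_0$, the variable $G_S$ is symmetric with variance $v^n$.
Its mean under the posterior for $L_S$ is therefore
\begin{equation}
\label{eq:response}
-\frac{\E_{Q_0}[G_S\sinh(tG_S)]}{\E_{Q_0}\cosh(tG_S)}\le-\frac{tv^n}{\cosh t}\le-\tfrac78\,tv^n .
\end{equation}
For a small enough universal $c$, the condition $n\le c\ln(1/\epsilon)$ implies $\epsilon\le t^4/8$.
By Pinsker's inequality, each trained epinet is then within total variation $t^2/4$ of its posterior.

From here on, norms and inner products of random vectors are taken in $L^2$.
Let $Y$ and $Y+\Delta_S$ be the trained outputs for $L_0$ and $L_S$.
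Each $\Delta_S$ lies in the span $\mathcal V$ of $\psi_1,\dots,\psi_{D_\theta}$.
The objective for $L_0$ is quadratic, and moving from its minimizer to the minimizer for $L_S$ raises it by at least $\frac12\|\Delta_S\|^2$.
By optimality for $L_S$, this increase is at most $t\,\E[G_S(Y)-G_S(Y+\Delta_S)]\le t\sqrt n\,\|\Delta_S\|$.
Thus $\|\Delta_S\|\le2t\sqrt n$.

Since $|G_S|\le1$, the total variation bounds and \eqref{eq:response} give $\E[G_S(Y)-G_S(Y+\Delta_S)]\ge\frac78tv^n-t^2$.
The second-order Taylor remainder is at most $\frac n2\|\Delta_S\|^2\le\frac18tv^n$.
Hence
\[
|\langle\nabla G_S(Y),\Delta_S\rangle|\ge\tfrac34\,tv^n-t^2 .
\]

Let $q$ be the density of $Y$ relative to $Q_0$, and set $w=\min\{1,1/q(Y)\}$ and $U_S=w\nabla G_S(Y)$.
Then $\E(1-w)\le t^2/4$, so $\|U_S-\nabla G_S(Y)\|\le t\sqrt n/2$.
It follows that
\[
|\langle U_S,\Delta_S\rangle|\ge\tfrac34tv^n-t^2-nt^2\ge\tfrac12tv^n .
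\]
The projection of $U_S$ onto $\mathcal V$ therefore has squared norm at least $v^{2n}/(16n)$.

The gradients $\nabla G_S$ are orthogonal in $L^2(Q_0)$.
To see this for two sets, change the sign of a coordinate that lies in just one of them.
So for any coefficients $a_S$,
\[
\Big\|\sum_Sa_SU_S\Big\|^2\le\Big\|\sum_Sa_S\nabla G_S\Big\|^2_{L^2(Q_0)}\le n\sum_Sa_S^2 .
\]
By duality, $\sum_S\langle U_S,\psi\rangle^2\le n$ for every unit vector $\psi$.
Summing over an orthonormal basis of $\mathcal V$ gives $\binom dnv^{2n}/(16n)\le nD_\theta$.
This proves the claim after decreasing $c$ if necessary.
\end{proof}

\section{The optimal index dimension in linear regression}
\label{app:linear}

This appendix proves Theorem~\ref{thm:linear}.
After rotating $z$ and $\eta$, we may take $S$ to be diagonal, with entries $S_k$.
Let $P_k$ be the columns of $P_0$.
The objective separates into a ridge regression for $\zeta$, solved by the posterior mean, and one problem for each column of $\eta$:
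\[
\min_{\eta_k}\ \tfrac12\big(P_k+\sqrt{S_k}\,\eta_k\big)^\top G\big(P_k+\sqrt{S_k}\,\eta_k\big)+\tfrac12\|\eta_k\|^2 .
\]
At the solution, $P_k+\sqrt{S_k}\,\eta_k=(I+S_kG)^{-1}P_k$. Therefore
\begin{equation}
\label{eq:cov}
\hat\Sigma=\sum_k(I+S_kG)^{-1}P_kP_k^\top(I+S_kG)^{-1}.
\end{equation}

\subsection{Upper bound}

We quote Zolotarev's solution of a classical extremal problem.
The nodes are described in \citet{wachspress}, and the bound on the extremal value is in \citet[Corollary~3.2 and the display following it]{beckermann}.

\begin{lemma}
\label{lem:zolotarev}
For $n\ge1$ and $\Lambda>1$, there are distinct $\alpha_1,\dots,\alpha_n\in(1,\Lambda)$ such that
\[
\max_{\alpha\in[1,\Lambda]}\ \prod_{j=1}^n\Big(\frac{\alpha-\alpha_j}{\alpha+\alpha_j}\Big)^2\le4\exp\Big(-\frac{\pi^2n}{\ln(4\Lambda)}\Big).
\]
\end{lemma}

From this we build a rational approximation of the logarithm in the form that a linear epinet can realize.

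\begin{lemma}
\label{lem:log}
Let $m\ge1$ and $n=\lceil(m+10)\ln2\cdot\ln(32\kappa)/(2\pi^2)\rceil$.
There are $q_0,\dots,q_n\in\Real$ and $\lambda_0,\dots,\lambda_n\in[0,1]$ such that
\[
\rho(b)=\sum_{k=0}^n\frac{q_k^2\,(b-1)}{1+(b-1)\lambda_k}
\qquad\text{satisfies}\qquad
0\le\rho(b)-\ln b\le2^{-m}\quad\text{for } b\in[1,2\kappa].
\]
\end{lemma}

\begin{proof}
Take the nodes of Lemma~\ref{lem:zolotarev} with $\Lambda=\sqrt{2\kappa}$, and add $\alpha_0=1$.
The product $B(w)=\prod_{j=0}^n(w-\alpha_j)/(w+\alpha_j)$ satisfies $B^2\le2^{-m-8}$ on $[1,\Lambda]$.

Let $u_b(r)=1/(r+b)$, viewed as an element of $L^2(0,\infty)$.
Let $\mathcal U$ be the span of the $n+1$ functions $u_{\alpha_j^2}$, and let $\mathcal U_0$ consist of the combinations whose coefficients sum to zero.
Choose a basis $e_1,\dots,e_n$ of $\mathcal U_0$ that is orthonormal for the measure $(1+r)\,dr$.
The operator $\sum_je_j\langle e_j,\cdot\rangle_{L^2}$ on $\mathcal U$ has eigenvalues $\lambda_k\in[0,1]$.
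Let $q_k$ be the coordinates of $u_1$ in an orthonormal eigenbasis.
The formula for the value of a ridge regression gives
\[
\rho(b)=\min_{u\in u_1+\mathcal U_0}\int_0^\infty\big[(b-1)u^2+(1+r)(u-u_1)^2\big]\,dr .
\]
The integrand equals $(r+b)(u-u_b)^2+u_1-u_b$, and $\int_0^\infty(u_1-u_b)\,dr=\ln b$. Hence
\begin{equation}
\label{eq:galerkin}
\rho(b)-\ln b=\min_{u\in u_1+\mathcal U_0}\int_0^\infty(r+b)(u-u_b)^2\,dr .
\end{equation}

Fix $b\in[1,2\kappa]$, and let $\alpha=\sqrt b$ and $\tau=B(\alpha)$.
If $\tau=0$, then $u=u_b$ is feasible and \eqref{eq:galerkin} vanishes.
Otherwise, let $g(w)=(B(w)-\tau)/(\alpha-w)$.
This is a real linear combination of the functions $1/(w+\alpha_j)$.
Thus $g(w)+g(-w)=\Psi(-w^2)$ for a rational function $\Psi\in\mathcal U$.
Since $|B|=1$ on the imaginary axis,
\[
|\Psi(r)|\le\frac{2(1+|\tau|)}{\sqrt{r+b}}\qquad(r\ge0).
\]
We have $B(-\alpha)=1/\tau$, and the Schwarz--Pick lemma on the right half-plane gives $|B'(\alpha)|\le(1-\tau^2)/(2\alpha)$.
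Hence
\[
|\Psi(-b)|=\Big|\frac{1/\tau-\tau}{2\alpha}-B'(\alpha)\Big|\ge\frac{(1-\tau^2)(1-|\tau|)}{2\alpha|\tau|}.
\]
Now take $u(r)=(1-\Psi(r)/\Psi(-b))/(r+b)$.
Its poles are simple and lie among the points $-\alpha_j^2$, and $ru(r)\to1$ as $r\to\infty$.
So $u\in u_1+\mathcal U_0$.
Substituting in \eqref{eq:galerkin} and using $|\tau|\le1/2$ gives
\[
\rho(b)-\ln b\le\frac{4(1+|\tau|)^2}{b\,\Psi(-b)^2}\le\frac{16\tau^2}{(1-|\tau|)^4}\le2^{-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:linear}]
Let $m$ be the least positive integer with $16m^22^{-m}\le\epsilon$.
Then $m\ln2\le\ln(1/\epsilon)+2\ln\ln(1/\epsilon)+O(1)$.
Apply Lemma~\ref{lem:log}, and take
\[
P_0=[\,q_0I_d,\dots,q_nI_d\,],\qquad S=\operatorname{diag}(\lambda_0I_d,\dots,\lambda_nI_d).
\]
The dimension $D_Z=d(n+1)$ obeys the stated bound.
Since $\rho'(b)=\sum_kq_k^2/(1+(b-1)\lambda_k)^2$, equation \eqref{eq:cov} says that $\hat\Sigma=\rho'(I+G)$.
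It therefore suffices to show that $y=|b\rho'(b)-1|\le\epsilon$ for each $b\in[1,\kappa]$.

Let $E=\rho-\ln$, so that $y=b|E'(b)|$.
For $x\ge b$ we have $\lambda_k/(1+(x-1)\lambda_k)\le1/b$ and $\rho'(x)\le\rho'(b)$. Hence
\[
\frac{|E^{(m+1)}(x)|}{(m+1)!}\le\frac{b\rho'(b)+1}{b^{m+1}}\le\frac{2+y}{b^{m+1}} .
\]
On $[b,3b/2]$, the degree-$m$ Taylor polynomial of $E$ at $b$ is thus bounded in absolute value by $2^{-m}+2^{-m-1}(2+y)$.
By Markov's inequality for polynomials, its derivative on this interval is at most $4m^2/b$ times this bound.
So
\[
y\le8m^22^{-m}+2m^22^{-m}y\le\epsilon/2+y/2,
\]
and $y\le\epsilon$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:linear}]
Consider datasets with $G=(b-1)I$ for $b\in[1,\kappa]$, and let $A_b=P_0(I+(b-1)S)^{-1}$.
By \eqref{eq:cov} and the accuracy requirement, $\|A_bA_b^\top-I/b\|\le\epsilon/b$.
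Integrating each diagonal entry of $(I+(x-1)S)^{-2}$ shows that
\[
A_bA_{b'}^\top=\frac1{b-b'}\int_{b'}^bA_xA_x^\top\,dx\qquad(b\ne b').
\]
Define $\varkappa(u)=(u/2)/\sinh(u/2)$, with $\varkappa(0)=1$.
Then, for all $b,b'\in[1,\kappa]$,
\begin{equation}
\label{eq:loewner}
\Big\|\sqrt{bb'}\,A_bA_{b'}^\top-\varkappa\big(\ln(b/b')\big)I\Big\|\le\epsilon\,\varkappa\big(\ln(b/b')\big).
\end{equation}

Let $a=\frac12\ln(1/\epsilon)$, $h=\pi^2/a$ and $n=\lfloor(\ln\kappa)/h\rfloor$.
Stack the matrices $\sqrt{b_j}\,A_{b_j}$, for $b_j=e^{jh}$ and $0\le j\le n$, into a matrix $A$ with $d(n+1)$ rows and $D_Z$ columns.
We show that $AA^\top$ is positive definite.

Let $\mathcal T$ be the Toeplitz matrix with entries $\varkappa((j-l)h)$.
The Fourier transform of $\varkappa$ is $\hat\varkappa(\xi)=\pi^2\operatorname{sech}^2(\pi\xi)$.
Restricting the inversion formula to $|\xi|\le\pi/h$ gives, for every real vector $v$,
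\[
v^\top\mathcal Tv=\frac1{2\pi}\int_{\Real}\hat\varkappa(\xi)\Big|\sum_jv_je^{\mathrm{i}jh\xi}\Big|^2d\xi
\ge\frac{\hat\varkappa(\pi/h)}{h}\|v\|^2=\frac{4a\epsilon}{(1+\epsilon)^2}\|v\|^2 .
\]
The function $\varkappa$ is even, decreases on $[0,\infty)$ and has integral $\pi^2$ over $\Real$.
Summing \eqref{eq:loewner} along block rows therefore gives
\[
\|AA^\top-\mathcal T\otimes I_d\|\le\epsilon\sum_{j\in\mathbb Z}\varkappa(jh)\le\epsilon(1+a).
\]
For $\epsilon\le1/4$ we have $a\ge\ln2$, and so $4a/(1+\epsilon)^2\ge2.56\,a>1+a$.
Thus $AA^\top$ is positive definite, and
\[
D_Z\ge\operatorname{rank}A=d(n+1)\ge\frac{d\ln\kappa}{h}=\frac{d}{2\pi^2}\,\ln\kappa\,\ln\frac1\epsilon .\qedhere
\]
\end{proof}

\end{document}
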